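# Budgeted User Satisfaction Maximization Is Hard for Every Fixed Rational VNF Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Mobile Edge Computing (MEC), backups of Virtualized Network Functions (VNFs) trade computing resource for reliability. Li et al. measure user satisfaction by the logarithm of reliability, and maximize it under a budget through a knapsack subproblem that they solve within a factor $1-\epsilon$. We ask whether this subproblem becomes easy when all VNFs have one fixed reliability $r$, such as $0.9$. Its profits then come from a single, geometrically decreasing sequence. We first prove that for every fixed rational $r\in(0,1)$ the problem is NP-hard on one cloudlet, when demands are written in binary and the limit $K$ on backups per VNF is part of the input. We then assume the Exponential Time Hypothesis. For every $\delta\in(0,1)$, we exclude exact algorithms with running time $2^{O(K^{1-\delta})}$ times a polynomial. We also exclude $(1-\epsilon)$-approximations with running time $2^{O(\log^{1-\delta}(1/\epsilon))}$ times a polynomial, even if they may exceed the budget by a factor $1+\epsilon$. Standard methods achieve $2^{O(K\log K)}$ and $2^{O(\log(1/\epsilon))}$, respectively. We finally observe that if $1/(1-r)$ is an integer, linearizing the logarithm makes the problem polynomial.

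**Index Terms**—Mobile edge computing, user satisfaction, VNF backups, redundancy allocation, NP-hardness, Exponential Time Hypothesis, linear forms in logarithms

## 1 Introduction

A service in an MEC network is a chain of VNFs, and it fails as soon as one of them fails. Providers protect a VNF by keeping idle copies of it on cloudlets. Since copies consume resource, a provider with a budget must decide how many each VNF receives.

Li et al. [1] formulated this decision as the user satisfaction problem, whose objective is the total gain in log-reliability. Their budgeted algorithm first pools the resource into a single cloudlet. It treats the resulting problem, called **P2**, as a general knapsack problem, and loses a factor $1-\epsilon$ in time polynomial in $1/\epsilon$.

This treatment ignores a good deal of structure. If all VNFs have the same reliability $r$, the $k$th backup of every VNF earns the same profit $p_k$, and $p_k$ decreases geometrically. The usual hardness proofs for knapsack problems write a hard instance into the digits of the profits, which is impossible once $r$ is fixed. Can **P2** then be solved exactly in polynomial time? If not, can the dependence on $1/\epsilon$ be made polylogarithmic? How many backups per VNF can an efficient exact algorithm handle?

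The new idea in this paper is to obtain hardness from the higher-order terms of the logarithm. With $q=1-r$, the profit $p_k$ has terms of order $q^k,q^{2k},q^{3k},\ldots$, so one backup acts at many scales. We combine backups so that all but two of the relevant scales cancel. Such a combination behaves like an edge between two scales, and these edges can represent any Boolean formula.

Our contributions hold for every fixed rational $r\in(0,1)$, with $n$ VNFs, binary demands and one cloudlet.

- The problem is NP-hard, and deciding whether one chain can reach a given reliability within a budget is NP-complete (Theorem 2).
- Under the Exponential Time Hypothesis (ETH), the factor $2^{O(\log(1/\epsilon))}$ in the time for **P2** cannot be lowered to $2^{O(\log^{1-\delta}(1/\epsilon))}$ for any $\delta\in(0,1)$, even with budget violation $1+\epsilon$ (Theorem 3).
- Exact optimization is polynomial for $K=O(\log n/\log\log n)$, but under ETH it is not polynomial for $K\le(\log_2 n)^{1+\delta}$ (Theorems 3 and 4).

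The hard instances have exponentially spread demands and exponentially small gaps. Large numbers and small gaps are unavoidable, because **P2** has a pseudo-polynomial algorithm and a fully polynomial approximation scheme.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 gives a reduction from formulas equipped with an arithmetic layout. Sections 5 and 6 construct two layouts and derive the lower bounds. Section 7 gives complementary algorithms, and Section 8 concludes.

## 2 Related Work

Allocating redundant components in a series system is a classical problem. Kettelle [2] gave a dynamic program for one budget, and Chern [3] proved NP-hardness when the component reliabilities are part of the input. Chern's theorem is the closest earlier result. Li et al. [1] argued hardness by turning a single-cloudlet instance into a knapsack instance. That argument does not realize arbitrary knapsack profits as utility gains, so it says nothing about a fixed reliability. We know of no earlier hardness result for one budget and one common reliability.

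Many results concern knapsack problems with unrestricted numbers. Lawler [4] gave the approximation scheme used in [1]. Etscheid et al. [5] solved instances with $k$ distinct weights in time $k^{O(k)}$ times a polynomial. They also record the standard ETH bound for subset sum, which stores separate equations in separate digits. We use the same principle, but cannot choose the digits. For several knapsacks, Chekuri and Khanna [6] gave a polynomial-time approximation scheme, and Koutecký and Zink [7] proved hardness with few item types. Hardness there comes from dividing items among bins, which plays no role with one cloudlet.

Our proofs borrow occurrence splitting from Tovey [8], weighted orientation constraints from Hearn and Demaine [9], Baker's theorem [10], and Beneš routing [11]. The algorithms in Section 7 adapt the integer program of [5] and the known tractability of knapsack problems with divisible coefficients [12].

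## 3 Preliminary

### 3.1 System Model

Fix a rational $r\in(0,1)$, and write $q=1-r=a/b$ in lowest terms. Constants hidden in $O(\cdot)$ may depend on $r$.

There are $n$ VNFs whose primary instances are already placed. Instances fail independently with probability $q$. A backup of VNF $i$ demands $c_i>0$ units of resource on a cloudlet of unit price. With $x_i$ backups, VNF $i$ has reliability $1-q^{x_i+1}$. The reliability of a chain is the product of the reliabilities of its VNFs.

### 3.2 Utility Gain

However the VNFs are grouped into chains, the total utility gain of [1] is, up to the base of the logarithm,

$$g(x)=\sum_{i=1}^n\ln\frac{1-q^{x_i+1}}{1-q}=\sum_{i=1}^n\sum_{k=1}^{x_i}p_k,\qquad p_k=\ln\frac{1-q^{k+1}}{1-q^k}.$$

**Lemma 1.** *For $k\ge1$,*

$$p_k=\sum_{j\ge1}\frac{1-q^j}{j}\,q^{jk}.\tag{1}$$

*Moreover, $(1-q)q^k\le p_k\le q^k$ and $p_k-p_{k+1}\ge(1-q)^2q^k$.*

**Proof.** Expanding both logarithms gives (1). Its first term is $(1-q)q^k$, and termwise comparison gives $p_{k+1}\le qp_k$. The upper bound follows from $(1-q^{k+1})/(1-q^k)\le1+q^k$. □

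### 3.3 Problem Definition

An instance $I$ of the *uniform user satisfaction problem* $\mathrm{USP}(r)$ consists of rational demands $c_1,\ldots,c_n$ and a rational budget $B$ in binary, and an integer $K$ in unary. The task is to maximize $g(x)$ over $x\in\{0,\ldots,K\}^n$ whose cost $\sum_ic_ix_i$ is at most $B$. We denote the optimum by $\mathrm{OPT}$. An *$\epsilon$-solution* has cost at most $(1+\epsilon)B$ and gain at least $(1-\epsilon)\mathrm{OPT}$.

This is problem **P2** of [1] with equal reliabilities. Since $B$ can be read as a budget or as a capacity, our lower bounds apply to both the budgeted and the unbudgeted problem of [1].

### 3.4 Formulas and Orientations

A *formula* is a CNF formula with one to three literals per clause, in which each variable occurs twice positively and once negatively. Any 3-SAT instance can be put in this form with linear growth. Give each occurrence its own variable, link the copies of a variable by a cycle of implications, and negate copies as needed [8].

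The *incidence graph* is the bipartite multigraph on variables and clauses with one edge per occurrence. Let $m$ be its number of vertices. Satisfiability of formulas is NP-hard, and ETH excludes time $2^{o(m)}$ for it [13].

Let $H$ be a subdivision of the incidence graph. At each variable, call the edge that starts the path of the negative occurrence *heavy*. All other edges of $H$ are *light*. An orientation of $H$ is *valid* if each variable is entered by its heavy edge or by both its light edges, and every other vertex is entered by at least one edge.

**Lemma 2.** *The formula is satisfiable if and only if $H$ has a valid orientation.*

**Proof.** Given a satisfying assignment, direct the paths of true literals toward their clauses and all other paths toward their variables. This orientation is valid.

Conversely, take a valid orientation, and make a variable true exactly when a light edge leaves it. Each clause has an entering edge. Since internal vertices of paths also need entering edges, the whole path containing that edge leads from its variable to the clause. If its first edge is light, the variable is true. If it is heavy, both light edges enter the variable, which is therefore false. In either case the clause is satisfied. □

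## 4 Reduction From Formulas With a Layout

### 4.1 Layouts

A number $t\in(0,1]$ will stand for the scale $q^{Kt}$. By (1), a profit $p_k$ with $k$ near $K\kappa$ acts at the scales $\kappa,2\kappa,3\kappa,\ldots$. A layout arranges these progressions so that they meet only where edges of $H$ meet.

Let $P>\max\{b,15\}$ be an integer, and let $\eta>0$ be rational. A *$(P,\eta)$-layout* of a formula consists of:

- a subdivision $H$ of its incidence graph;
- distinct rational *positions* $t_v\in[3/5,3/4]$ for the vertices of $H$;
- a rational *base* $\kappa_e$ for each edge $e=uv$, such that $t_u/\kappa_e$ and $t_v/\kappa_e$ are primes in $[P,1.2P)$.

Put $J_e=\lfloor1/\kappa_e\rfloor$, so that $J_e<2P$. The *points* of $e$ are the numbers $j\kappa_e$ with $1\le j\le J_e$. We require two properties.

**(L1)** A point shared by two edges is the position of a common endpoint.

**(L2)** Distinct members of $\{1\}\cup\{j\kappa_e:e\in E(H),\ 1\le j\le J_e+1\}$ differ by at least $\eta$.

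In particular, $\eta\le\kappa_e\le1/20$. Let $N_e$ be $\{1,\ldots,J_e\}$ without the two primes of $e$. By (L1), a point $j\kappa_e$ with $j\in N_e$ belongs to no other edge, and hence is not the position of any vertex. We call such points *private*.

### 4.2 Construction

Let $H$ have $M$ edges. Set

$$\Lambda=2^{C_1P^2},\qquad K=\left\lceil\frac{C_2(P^2+\log_2M)}{\eta}\right\rceil,\qquad \mu=\frac{q^K}{20\Lambda},$$

where the integers $C_1$ and $C_2$ depend only on $r$ and are chosen in the proof of Lemma 4.

We first define *registers*. A register has a *level* $k$ and an integer *bound* $d$, possibly negative. It takes an integer value between $0$ and $d$, inclusive.

**Edge registers.** Put $\omega_e=72b$ if $e$ is heavy and $\omega_e=1$ otherwise. Define

$$D_e(X)=\prod_{j\in N_e}\bigl(b^{\omega_ej}X^{\omega_e}-a^{\omega_ej}\bigr)=\sum_{i=0}^{J_e-2}d_{e,i}X^{\omega_ei},\qquad k_e=\left\lfloor K\kappa_e-\frac{\omega_eJ_e}{2}\right\rfloor.$$

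For each $i$, create a register $z_{e,i}$ with level $k_e+\omega_ei$ and bound $d_{e,i}$.

**Vertex registers.** Put $k_v=\lfloor Kt_v\rfloor$. For an edge $e$ at $v$, with $\pi=t_v/\kappa_e$, define

$$\gamma_{e,v}=\frac{1-q^\pi}{\pi(1-q)}\,q^{\pi k_e-k_v}D_e(q^\pi).\tag{2}$$

Call $|\gamma_{e,v}|$ the *weight* of $e$ at $v$, and let $S_v$ be the total weight at $v$. Create a register $z_v$ with level $k_v$ and bound $-S_v$.

**Target.** If $v$ is a variable, let $\theta_v$ be one plus the larger weight of its two light edges. Otherwise let $\theta_v=1$. Put

$$\tau_v=\theta_v-\sum_{e:\,\gamma_{e,v}<0}|\gamma_{e,v}|,\qquad T=(1-q)\sum_v\tau_vq^{k_v}.$$

The *imbalance* of a setting $z$ of the registers is

$$\mathcal E(z)=\sum_{e,i}z_{e,i}\,p_{k_e+\omega_ei}+\sum_vz_v\,p_{k_v}-T.$$

### 4.3 Analysis of the Reduction

We first bound the weights. We then show that a small imbalance is possible exactly when the formula is satisfiable, and finally replace the registers by VNFs.

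**Lemma 3.** *For every edge $e=uv$, the numbers $\gamma_{e,u}$ and $\gamma_{e,v}$ are integers of opposite signs, and*

$$2^{\omega_eP^2/9}\le|\gamma_{e,v}|\le b^{8\omega_eP^2}.$$

*In particular, at each variable the heavy edge has greater weight than either light edge.*

**Proof.** Write $\omega=\omega_e$, $\pi=t_v/\kappa_e$ and $h=k_v-\pi k_e$. Let

$$\alpha=\sum_{j\in N_e}\min\{j,\pi\},\qquad\beta=\sum_{j\in N_e,\ j<\pi}(\pi-j).$$

Substituting $q=a/b$ in (2) gives

$$|\gamma_{e,v}|=a^{\omega\alpha-h}\,b^{h-\omega\beta-\pi+1}\cdot\frac{b^\pi-a^\pi}{b-a}\cdot\frac1\pi\prod_{j\in N_e}\bigl(b^{\omega|\pi-j|}-a^{\omega|\pi-j|}\bigr).\tag{3}$$

The definitions give

$$\alpha\ge\pi\Bigl(J_e-\frac{\pi+3}2\Bigr),\qquad\beta\le\frac{\pi(\pi-1)}2,\qquad\Bigl|h-\frac{\pi\omega J_e}2\Bigr|<\pi.$$

Also $J_e\ge\lfloor4\pi/3\rfloor\ge\pi+5$. Therefore

$$\omega\alpha-h>\pi\Bigl(\frac{\omega(J_e-\pi-3)}2-1\Bigr)\ge0,$$

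$$h-\omega\beta-\pi+1>\pi\Bigl(\frac{\omega(J_e-\pi+1)}2-2\Bigr)\ge0.$$

The factor with $j=1$ in (3) is divisible by $\pi$, by Fermat's little theorem and $\pi>b$. Hence (3) is a positive integer.

The $j$th factor of $D_e(q^\pi)$ is negative exactly when $j<\pi$. There are $\pi-1$ such factors if $\pi$ is the smaller prime of $e$, and $\pi-2$ if it is the larger. Both primes are odd, so the two signs differ.

For the lower bound, consider the indices $2\le j\le\pi/2$. There are at least $\pi/3$ of them, and all lie in $N_e$. Each contributes a factor of at least $2^{\omega\pi/2-1}\ge2^{\omega\pi/3}$ to (3), and the product of the remaining factors is a positive integer.

For the upper bound, the fraction in (2) is at most $1$. Further, $q^{-h}\le b^{\omega\alpha}\le b^{4\omega P^2}$ and $|D_e(q^\pi)|\le\prod_{j\in N_e}b^{\omega j}\le b^{4\omega P^2}$.

The last assertion follows from $2^{8bP^2}>b^{8P^2}$. □

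**Lemma 4.** *For suitable $C_1$ and $C_2$, all levels lie in $[3,K]$, we have $\Lambda\ge(1-q)^{-2}$, and the following holds. If the formula is satisfiable, some setting $z$ has $|\mathcal E(z)|\le\mu$. Otherwise every setting has $|\mathcal E(z)|\ge10\mu$.*

**Proof.** The levels of an edge $e$ are within $O(P)$ of $K\kappa_e$, and $C_2P^2\le K\kappa_e\le K/20$. Thus all levels lie in $[3,K]$ once $C_2$ is large.

*Step 1: expansion by points.* Put $Z_e(X)=\sum_iz_{e,i}X^{\omega_ei}$. By (1), edge $e$ contributes $\sum_{j\ge1}A_{e,j}$ to $\mathcal E(z)$, where

$$A_{e,j}=\frac{1-q^j}{j}\,q^{jk_e}Z_e(q^j).$$

For a private point $t=j\kappa_e$, put $A_t=A_{e,j}$. For the position of a vertex, put

$$A_{t_v}=\sum_{e\ni v}A_{e,\,t_v/\kappa_e}+(1-q)q^{k_v}(z_v-\tau_v).$$

Then $\mathcal E(z)$ is the sum of the $A_t$ over all points, the edge remainders $\sum_{j>J_e}A_{e,j}$, and the vertex remainders $z_v(p_{k_v}-(1-q)q^{k_v})$. There are at most $3PM$ terms altogether.

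*Step 2: sizes of the terms.* By Lemma 3 and the definition of $D_e$, all register bounds and all $\tau_v$ are integers of magnitude $2^{O(P^2)}$. Each $Z_e$ has degree $O(P)$, and $|jk_e-Kj\kappa_e|=O(P^2)$ for $j\le J_e+1$. Hence $A_t/q^{\lfloor Kt\rfloor}$ is a rational number whose numerator and denominator have magnitude $2^{O(P^2)}$. None of these constants depends on $C_2$. For large $C_1$, therefore,

$$A_t=0\qquad\text{or}\qquad\Lambda^{-1}q^{Kt}\le|A_t|\le\Lambda q^{Kt}.\tag{4}$$

Summing geometric series bounds an edge remainder by $2^{O(P^2)}q^{(J_e+1)k_e}$ and a vertex remainder by $2^{O(P^2)}q^{2k_v}$ in absolute value. Now $(J_e+1)\kappa_e\ge1+\eta$ by (L2), and $2t_v\ge6/5\ge1+\eta$. We can thus fix $C_1$ so that (4) holds, $\Lambda\ge(1-q)^{-2}$, and every remainder has magnitude at most $\Lambda q^{K(1+\eta)}$. We then fix $C_2$ so large that

$$3PM\Lambda q^{K\eta}\le\frac1{20\Lambda}.\tag{5}$$

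If all $A_t$ vanish, (5) gives $|\mathcal E(z)|\le\mu$. Otherwise let $t$ be the smallest point with $A_t\ne0$. By (L2), every other term has magnitude at most $\Lambda q^{K(t+\eta)}$. Hence

$$|\mathcal E(z)|\ge\frac{q^{Kt}}\Lambda-\frac{q^{Kt}}{20\Lambda}\ge10\mu.$$

*Step 3: when all $A_t$ vanish.* As polynomials in $X^{\omega_e}$, both $Z_e$ and $D_e$ have degree at most $|N_e|$, and $D_e$ has the $|N_e|$ distinct roots $q^{\omega_ej}$ with $j\in N_e$. So the terms at the private points of $e$ vanish exactly when $Z_e=y_eD_e$ for a rational $y_e$. By Gauss's lemma $D_e$ is primitive, so $y_e$ is an integer. The bound on the leading register forces $y_e\in\{0,1\}$, and both values are possible.

Orient $e$ toward the endpoint with $\gamma_{e,v}>0$ if $y_e=1$, and toward the other endpoint if $y_e=0$. Let $I_v$ be the total weight at $v$ of the edges entering $v$. Then

$$\frac{A_{t_v}}{(1-q)q^{k_v}}=\sum_{e\ni v}\gamma_{e,v}y_e+z_v-\tau_v=I_v+z_v-\theta_v.$$

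An integer $z_v\in[-S_v,0]$ makes this zero exactly when $I_v\ge\theta_v$. At a variable, Lemma 3 shows that this holds exactly when the heavy edge or both light edges enter. At any other vertex, it holds exactly when some edge enters. Thus all $A_t$ can vanish if and only if $H$ has a valid orientation, and Lemma 2 completes the proof. □

**Theorem 1.** *Given a formula and a $(P,\eta)$-layout with $M$ edges, there is $n_0\le M2^{O(P^2)}$ with the following property. For every $n\ge n_0$, one can construct an instance of $\mathrm{USP}(r)$ with $n$ VNFs and $K=O((P^2+\log M)/\eta)$, and a rational $\Gamma$, such that:*

1. *if the formula is satisfiable, then $\mathrm{OPT}\ge\Gamma+8\mu$;*
2. *otherwise, every $x$ of cost at most $B+\mu$ has $g(x)\le\Gamma$.*

*Satisfiability can be decided from any $\epsilon$-solution, where $\epsilon=\mu/(3nK)$ and $\log(1/\epsilon)=O(K+\log n)$. Both the construction and the decision take time polynomial in $n$, $K$ and the size of the layout.*

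**Proof.** Replace each register of level $k$ and bound $d$ by $|d|$ VNFs of level $k$. Give each of them the reference value $\bar x_i=k-1$ if $d>0$, and $\bar x_i=k$ if $d<0$. This creates $n_0\le M2^{O(P^2)}$ VNFs. Add $n-n_0$ VNFs of level $K+1$ with $\bar x_i=K$. Let $l_i$ be the level of VNF $i$, and put

$$W(x)=\sum_ip_{l_i}x_i,\qquad W^*=W(\bar x)+T,\qquad\Phi=g(\bar x)-W(\bar x).$$

Call $x\in\{0,\ldots,K\}^n$ *regular* if $x_i\in\{l_i-1,l_i\}$ for all $i$. We have

$$g(x)-W(x)=\sum_i\sum_{k\le x_i}(p_k-p_{l_i}).$$

A summand is positive for $k<l_i$, zero for $k=l_i$, and negative for $k>l_i$. So $g(x)-W(x)=\Phi$ for regular $x$. For every other $x$, Lemma 1 gives

$$g(x)-W(x)\le\Phi-(1-q)^2q^K\le\Phi-20\mu.\tag{6}$$

A regular $x$ defines a setting $z$, by summing $x_i-\bar x_i$ over the VNFs of each register. Every setting arises in this way, and $W(x)-W^*=\mathcal E(z)$.

Using (1), compute rationals with

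$$0\le c_i-p_{l_i}\le\frac\mu{nK},\qquad2\mu\le B-W^*\le3\mu,\qquad9\mu\le\Phi+W^*-\Gamma\le10\mu.$$

The cost of any $x$ then lies between $W(x)$ and $W(x)+\mu$. Since $|\tau_v|\le S_v$, we have $|T|\le\sum_ip_{l_i}$. Together with $2\le\bar x_i\le K$, this gives $\max_ic_i\le B\le3nK$. In particular, the cloudlet can hold a backup of any one VNF, as [1] assumes.

If the formula is satisfiable, Lemma 4 gives a regular $x$ with $|W(x)-W^*|\le\mu$. It costs at most $B$, and $g(x)\ge\Phi+W^*-\mu\ge\Gamma+8\mu$.

Suppose the formula is unsatisfiable and $x$ costs at most $B+\mu$. Then $W(x)\le W^*+4\mu$. If $x$ is regular, Lemma 4 forces $W(x)\le W^*-10\mu$, so $g(x)\le\Gamma$. Otherwise (6) gives $g(x)\le\Phi+W^*-16\mu\le\Gamma$.

Finally, $\mathrm{OPT}\le nK$ and $B\le3nK$. An $\epsilon$-solution therefore has gain at least $\Gamma+7\mu$ in the first case and at most $\Gamma$ in the second. Evaluating its gain to within $\mu$ distinguishes the cases. □

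## 5 NP-Hardness of the Problem

For a polynomial reduction we need a layout with constant $P$ and inverse-polynomial $\eta$. We draw the incidence graph in a grid and let each grid direction multiply the position by a fixed ratio of primes. The positions stay apart by the following consequence of Baker's theorem [10, Theorem 3.1].

**Fact 1.** *For every finite set of primes there is a constant $C$ with the following property. If $\xi\ne1$ is a product of integer powers of these primes, with exponents at most $N\ge2$ in absolute value, then $|\xi-1|\ge N^{-C}$.*

### 5.1 A Layout With Eight Primes

Number the vertices and the edges of the incidence graph starting from $1$. Place vertex $\nu$ at $(3\nu,0,0)\in\mathbb Z^3$, and give its edges distinct *columns* from $\{3\nu-1,3\nu,3\nu+1\}$. If edge $w$ has columns $f$ and $f'$, draw it along the straight segments

$$(f,0,0),\ (f,w,0),\ (f,w,1),\ (f',w,1),\ (f',w,0),\ (f',0,0).$$

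Join its ends to their vertices by unit steps where needed. These paths are internally disjoint and have total length $O(m^2)$.

Fix $P>\max\{b,15\}$ such that $[P,1.01P]$ contains eight distinct primes $\pi_i<\pi_i'$, $0\le i\le3$. Put $\rho_i=\pi_i'/\pi_i$, and define

$$t(y)=\frac23\prod_{i=0}^3\rho_i^{y_i}\qquad(y\in\mathbb Z^4).$$

This map is injective by unique factorization. Coordinate $0$ serves to keep positions near $2/3$. For $u\in\mathbb Z^3$, let $h(u)$ be the integer with $2/3\le t(h(u),2u)<2\rho_0/3$.

Replace each unit edge $uu'$ of the drawing by the path

$$(h(u),2u),\ (h(u),u+u'),\ \ldots,\ (h(u'),u+u'),\ (h(u'),2u')$$

in $\mathbb Z^4$, whose middle part changes coordinate $0$ monotonically. Let $H$ be the resulting subdivision. Give vertex $y$ the position $t(y)$, and give the edge from $y$ to $y+\mathbf e_i$ the base $t(y)/\pi_i$.

### 5.2 Analysis of the Layout

**Lemma 5.** *This is a $(P,\eta)$-layout with $P=O(1)$, $1/\eta=m^{O(1)}$ and $M=O(m^2)$.*

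**Proof.** Each end of a middle part is one step from a vertex $(h(u),2u)$, and positions are monotone along the middle part. So all positions lie in $\frac23[1.01^{-1},1.01^2]\subset[3/5,3/4]$. Each middle part has length $O(1)$, which gives $M=O(m^2)$. The primes of an edge in direction $i$ are $\pi_i$ and $\pi_i'$.

We next show that no four vertices of $H$ form a unit square. Every vertex has at most one odd entry among its last three coordinates, which excludes squares that avoid direction $0$. A square that uses direction $0$ would contain two vertices whose last three coordinates are the same even vector. But $H$ has at most one vertex over each even vector.

To prove (L1), take distinct edges $\{y,y+\mathbf e_i\}$ and $\{y',y'+\mathbf e_{i'}\}$ with

$$j\,t(y)/\pi_i=j'\,t(y')/\pi_{i'},\qquad j,j'<2P.\tag{7}$$

Each of $j$ and $j'$ is either one of the eight primes or coprime to all of them.

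Suppose $i\ne i'$. In every value of $t$, the exponents of $\pi_i$ and $\pi_i'$ sum to zero. Comparing this sum on the two sides of (7) forces $j\in\{\pi_i,\pi_i'\}$. Likewise $j'\in\{\pi_{i'},\pi_{i'}'\}$. The shared point is thus the position of an endpoint of each edge, and these endpoints coincide because $t$ is injective.

Suppose $i=i'$. Then $t(y')/t(y)=j/j'$. In lowest terms, the numerator on the left is a product of $\|y'-y\|_1$ primes, each at least $P$. Hence $y'-y=\pm\mathbf e_l$ and $\{j,j'\}=\{\pi_l,\pi_l'\}$ for some $l$. If $l\ne i$, the four endpoints form a unit square, which is impossible. So $l=i$, and the shared point is the position of the common endpoint.

For (L2), all numbers concerned are at least $1/(2P)$. The ratio of any two is a product of powers of primes up to $2P$, with exponents $O(m)$. Fact 1 gives a separation of $m^{-O(1)}$. □

**Theorem 2.** *For every fixed rational $r\in(0,1)$, problem $\mathrm{USP}(r)$ is NP-hard. Given an instance and a rational $R$, it is NP-complete to decide whether the chain of all its VNFs can reach reliability $R$ within the budget.*

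**Proof.** Apply Theorem 1 to the layout of Lemma 5 with $n=n_0$. Then $n=O(m^2)$ and $K=m^{O(1)}$, so the reduction is polynomial. The chain has reliability $r^ne^{g(x)}$. Compute a rational $R$ with $\Gamma+\mu\le\ln(R/r^n)\le\Gamma+2\mu$. This reliability is attainable exactly when the formula is satisfiable. The decision problem is in NP because $K$ is unary, so reliabilities can be computed exactly. □

For a single request, maximizing any strictly increasing function of reliability is the same problem. The hardness of exact optimization therefore holds for all such satisfaction measures.

## 6 Running Time Lower Bounds for the Problem

The previous layout makes $K$ a large power of $m$. We now let $P$ grow as a small power of $m$, which brings $K$ close to $m$. Fix an integer $\ell\ge3$. Constants in this section may also depend on $\ell$. We use the following routing theorem [11].

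**Fact 2.** *For a finite set $A$, every permutation of $A^\ell$ is a composition of $2\ell-1$ permutations that change only coordinates $1,2,\ldots,\ell,\ldots,2,1$, respectively. They can be found in time polynomial in $|A|^\ell$.*

### 6.1 A Layout of Nearly Linear Size

Choose a prime $s>\ell$ with $s^\ell\ge m$ and $s=O(m^{1/\ell})$. Give the variables and clauses distinct *addresses* in $\mathbb F_s^\ell$. The *check* of an address $u$ is $\chi(u)=(\sum_iu_i,\sum_ii\,u_i)$. Changing one coordinate of $u$ changes both check values, and changing two changes at least one. Hence distinct vectors $(u,\chi(u))$ differ in at least three places.

By König's theorem, the edges of the incidence graph can be properly colored with three colors. Each color class is a matching, so it extends to a permutation of $\mathbb F_s^\ell$ that sends variable addresses to clause addresses. Fact 2 routes this permutation in $2\ell-1$ *rounds*. Edges of one color have distinct addresses after every round.

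The vertices of $H$ will be *words* with $\lambda=\ell+11$ slots. There are $\ell+1$ data slots, two pairs of check slots, and one pair of *gate* slots for each color. Each slot holds a *symbol*, consisting of the slot's name, a time stamp and a value in $\mathbb F_s$. We regard a word as its set of $\lambda$ symbols.

In the word of a variable, all stamps are $0$. The first $\ell$ data slots hold its address, the first check pair holds the check, and all other values are $0$. The remaining data slot and check pair are *idle*.

Each incidence edge becomes a path of words, obtained from the word of its variable by the following steps. Each step changes one slot. Except in the last two steps, the symbol written in step $i$ has stamp $i$.

1. Write value $0$ into the first and then the second gate slot of the edge's color.
2. For each round, write the new coordinate into the idle data slot, and then the two new check values into the idle check pair. The data slot of the old coordinate and the old check pair become idle.
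3. Write value $0$ into the idle data slot and then into the two idle check slots.
4. Restore the initial symbols of the first and then the second gate slot.

Any three consecutive steps change three different slots. The final word depends only on the clause, and we take it as the word of that clause. At every time, some $\ell+2$ slots, the same for all paths, hold a complete address and its check. Consequently:

$(*)$ *After equally many steps, two different paths of one color have words that differ in at least three slots.*

The gates and stamps of an internal word determine its color and its step, and distinguish it from the words of variables and clauses. With $(*)$, this shows that the paths form a subdivision $H$ with $M=O(m)$ edges.

There are $O(s)$ possible symbols. By the prime number theorem, for some integer $P=O(s\log s)$ with $P>\max\{b,15\}$ we can give the symbols $\xi$ distinct primes $\pi(\xi)\in[P,(1+\frac1{10\lambda})P]$. For a set $S$ of symbols, put

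$$t(S)=\frac35\,P^{-\lambda}\prod_{\xi\in S}\pi(\xi).$$

A word $S$ has position $t(S)$. The *core* of an edge of $H$ is the set $L$ of the $\lambda-1$ symbols shared by its endpoints, and the base of the edge is $t(L)$.

### 6.2 Analysis of the Layout

**Lemma 6.** *This is a $(P,\eta)$-layout with $\eta=1/(5P^\lambda)$.*

**Proof.** Positions are distinct and lie in $[0.6,0.6e^{0.1}]\subset[3/5,3/4]$. The position of an endpoint divided by the base of its edge is one of the chosen primes. All numbers in (L2) are integer multiples of $\eta$, so (L2) holds.

For (L1), let two distinct edges have cores $L$ and $L'$ with $|L'\setminus L|\le1$. We claim that $L\cup L'$ is the word of a common endpoint.

Suppose their colors differ. Then $L'$ contains both initial gate symbols of the first edge's color. The core $L$ contains neither of them unless its edge is the first or last of its path. So it is such an edge, and $L$ is the word of a variable or clause with one of these two symbols removed. That symbol is the only member of $L'\setminus L$, so $L\cup L'$ is an endpoint of the first edge. By symmetry it is also an endpoint of the second.

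Suppose the edges have the same color and are made in steps $i\le i'$. This order is no restriction, since $|L|=|L'|$. There are three cases.

- *$i'\ge i+2$.* The symbols written in steps $i'-2$ and $i'-1$ of the second path belong to $L'$. Neither belongs to $L$. Indeed, $L$ has only stamps below $i$, and the restored first gate symbol lies in no core of this color before the last step. This contradicts $|L'\setminus L|\le1$.
- *$i'\le i+1$, on different paths.* The cores are contained in the respective words after step $i$, and each omits one symbol. By $(*)$ we get $|L'\setminus L|\ge2$, again a contradiction.
- *$i'=i+1$, on the same path.* The two steps change different slots, so $L\cup L'$ is the word between them.

This proves the claim. Now suppose $j\,t(L)=j'\,t(L')$ with $j,j'<2P$. The product of the primes of $L'\setminus L$ divides $j$, so $|L'\setminus L|\le1$. By the claim, $L'\setminus L$ consists of exactly one symbol $\xi$. Since $j<2P$, we have $j=\pi(\xi)$. The shared point is therefore $t(L\cup L')$, the position of a common endpoint. □

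**Theorem 3.** *Assume ETH, and fix a rational $r\in(0,1)$ and $\delta\in(0,1)$. No algorithm for $\mathrm{USP}(r)$ does any of the following:*

1. *finds an optimal solution in time $2^{O(K^{1-\delta})}|I|^{O(1)}$;*
2. *given $\epsilon$, finds an $\epsilon$-solution in time $2^{O(\log^{1-\delta}(1/\epsilon))}|I|^{O(1)}$;*
3. *finds an optimal solution in polynomial time on all instances with $K\le(\log_2n)^{1+\delta}$.*

**Proof.** Choose $\ell>14/\delta$, and apply Theorem 1 to the layout of Lemma 6. Since $P=O(m^{1/\ell}\log m)$, we have

$$K=O\bigl((P^2+\log m)P^{\ell+11}\bigr)=O(m^{1+14/\ell}),\qquad n_0=2^{o(m)}.$$

In particular $K^{1/(1+\delta)}=o(m)$. Take

$$n=\max\bigl\{n_0,\ 2^{\lceil K^{1/(1+\delta)}\rceil}\bigr\}=2^{o(m)}.$$

The instance is constructed in time $2^{o(m)}$, satisfies $K\le(\log_2n)^{1+\delta}$, and has $\log(1/\epsilon)=O(m^{1+14/\ell})$. Because $(1+14/\ell)(1-\delta)<1$, both $K^{1-\delta}$ and $\log^{1-\delta}(1/\epsilon)$ are $o(m)$. Each of the three algorithms would thus decide satisfiability in time $2^{o(m)}$, contradicting ETH. □

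## 7 Algorithms for the Problem

The scheme of [4], as used in [1], takes time $2^{O(\log(1/\epsilon))}|I|^{O(1)}$. So part 2 of Theorem 3 fails for $\delta=0$. We now show that parts 1 and 3 are also nearly tight.

We also consider the *linearized problem*, in which $\ln(1-q^{x_i+1})$ is replaced by $-q^{x_i+1}$. It asks to minimize the expected number of failed VNFs.

**Theorem 4.** *Problem $\mathrm{USP}(r)$ can be solved exactly in time $K^{O(K)}|I|^{O(1)}$, which is polynomial for $K=O(\log n/\log\log n)$. If $q=1/b$, the linearized problem can be solved in polynomial time.*

**Proof.** Scale the demands and budget to integers, and sort so that $c_1\le\cdots\le c_n$. Put $C(y)=c_1+\cdots+c_y$. If $y_k$ VNFs have at least $k$ backups, the gain is $\sum_kp_ky_k$ and the least possible cost is $\sum_kC(y_k)$. We may let $y$ range over all of $\{0,\ldots,n\}^K$, because sorting it in non-increasing order preserves the cost and does not lower the gain.

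Since $C$ is convex, the budget constraint can be written with integer variables $w_k$ as

$$\sum_kw_k\le B,\qquad w_k\ge C(i-1)+c_i(y_k-i+1)\quad\text{for all }i,k.$$

The products $\prod_i(1-q^{x_i+1})$ are multiples of $b^{-n(K+1)}$ in $(0,1]$, so distinct gains differ by at least $b^{-n(K+1)}$. Replace each $p_k$ by a rational within $b^{-n(K+1)}/(3nK)$, and impose $y_1\ge\cdots\ge y_K$. Every optimum of the resulting integer program is optimal for $\mathrm{USP}(r)$. The program has $2K$ variables, and Kannan's algorithm [14] solves an integer program with $d$ variables in time $d^{O(d)}$ times a polynomial in its size.

For $q=1/b$, the linearized problem maximizes $\sum_kb^{K-k}y_k$. Give each affordable prefix $(y_1,\ldots,y_k)$ the integer value $V_k=\sum_{l\le k}b^{k-l}y_l$, and let $V_k^*$ be the largest such value. We have $V_k^*\ge bV_{k-1}^*$ and $V_k\le bV_{k-1}+n$. Hence $V_k\ge V_k^*-n$ implies

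$$V_{k-1}\ge V_{k-1}^*-2n/b\ge V_{k-1}^*-n.$$

It therefore suffices to keep, for each $k$, a cheapest prefix for each attainable value in $[V_k^*-n,V_k^*]$. This dynamic program examines $O(Kn^2)$ extensions. □

The simulations in [1] use reliabilities between $0.8$ and $0.9$. At both endpoints, the linearized problem is polynomial by Theorem 4, whereas the logarithmic problem is NP-hard by Theorem 2.

## 8 Conclusion

We studied how far the single-cloudlet step of budgeted user satisfaction maximization can be improved when all VNFs share a fixed rational reliability. The problem remains NP-hard with binary demands and unbounded $K$. Under ETH, exact optimization stops being polynomial at $K=(\log n)^{1\pm o(1)}$, and the polynomial dependence on $1/\epsilon$ cannot be reduced to $2^{O(\log^{1-\delta}(1/\epsilon))}$. Our bounds leave open whether time $2^{o(K)}|I|^{O(1)}$ or $(1/\epsilon)^{o(1)}|I|^{O(1)}$ is possible.
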